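# EXACT LINEAR FORMULATIONS OF ANALYTIC UTILITY FUNCTIONS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. To maximize a utility $f(d+ax)$ of binary decisions $x\in\{0,1\}^n$ by mixed-integer linear programming, one needs a linear formulation of the constraint $w\le f(d+ax)$. The submodular and lifted formulations for concave $f$ have exponentially many inequalities, whereas compact formulations are known for a few special functions. We determine when exponential size is necessary, for every real analytic function $f$ of a fixed number of linear forms.

There are only two cases. If $f$ satisfies a rational addition law of some order, then for all data there is an exact formulation with polynomially many nonzero coefficients. Otherwise, for almost all data, every exact formulation has at least $2^n/(n+1)$ nonzero coefficients, whatever real and integer auxiliary variables it uses. An elementary function falls in the first case if and only if it is a quotient of exponential polynomials. Thus, for logarithmic and fractional power utilities, the submodular formulation has optimal worst-case size up to a polynomial factor. The results concern the size of exact formulations. They do not bound integrality gaps, and they do not exclude approximations whose size grows with the accuracy.

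*Keywords:* Expected utility maximization, submodular functions, linearization, extended formulations, addition theorems.

## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$ index a set of binary decisions, let $a_1,\dots,a_n,d\in\mathbb R^r$, and let $f$ be a real function on a nonempty open convex set $I\subseteq\mathbb R^r$. Writing $ax=\sum_ja_jx_j$, we study the mixed-integer set

$$F=\left\{x\in\{0,1\}^N,\ w\in\mathbb R:\ w\le f(d+ax)\right\}.\tag{1}$$

For $r=1$ and concave increasing $f$, this is the submodular utility set of Ahmed and Atamtürk [1], and the reader may keep that case in mind throughout. We ask how large a linear description of $F$ must be. In the following applications the known answer changes abruptly with $f$.

**Expected utility.** A risk-averse investor who selects projects has one set $F$ for each scenario. The exponential utility is a product of factors that each depend on one decision, and probability chains [17] linearize it with $O(n)$ inequalities. For logarithmic utility and for power utilities with fractional exponents, we know of no exact formulation smaller than exponential.

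**Market share.** In competitive location, the share of a market won by the open facilities is a concave function of their total attraction. The logit share $z/(1+z)$ has compact linearizations [4], as do other ratios of linear forms [22]. These constructions do not extend to general concave demand.

**Mean-risk objectives.** The standard deviation of a sum of independent returns is the square root of a linear form in $x$. Its epigraph is described by the exponentially many polymatroid inequalities [2].

For $r=1$ and any concave $f$, the submodular inequalities of Nemhauser and Wolsey [16] formulate $F$ with one inequality for each subset of $N$. Ahmed and Atamtürk [1] strengthen them by lifting, and later work refines the lifting and extends it to side constraints and general integer variables [15, 20, 24]. All of these families are exponential and must be generated by separation.

The usual lower bounds do not tell whether this can be avoided. They apply to descriptions of the convex hull [7, 19], to formulations without auxiliary variables [13], or to formulations with few integer variables [6]. Here we impose none of these restrictions. The answer turns on a functional equation. We say that $f$ has an *addition law of order $k$* if $f(z+t_1+\dots+t_k)$ is a rational function of the values of $f$ at the other $2^k-1$ subset sums $z+\sum_{i\in T}t_i$. The *size* of a formulation is its number of nonzero coefficients, and data $(d,a)$ are *admissible* if $d+ax\in I$ for all binary $x$. Precise definitions are in Section 2.

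**Theorem 1.** *Let $f$ be real analytic on $I$.*

(a) *If $f$ has an addition law, then there are constants $C$ and $\kappa$, depending only on $f$, such that for every $n$ and all admissible data, $F$ has a formulation of size at most $Cn^\kappa$ whose only integer variables are $x$.*

(b) *If $f$ has no addition law of order $n$, then for almost all admissible data, every formulation of $F$ has at least $2^n/(n+1)$ irrational coefficients.*

(c) *If $f$ has no addition law of order $n$, then for an open dense set of admissible data, every formulation whose integer variables are binary has size at least $2^n/(n+1)$. For each such instance there is an $\varepsilon>0$ for which this remains true when $w$ may err by $\varepsilon$.*

Size $(n+2)2^n$ is always achievable, so no intermediate growth rate occurs. Moreover, beating $2^n/(n+1)$ on all instances for a single $n$ yields polynomial size for every $n$. Part (c) covers instances with rational data and formulations with rational coefficients.

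For functions given in closed form, the criterion becomes a list. An *exponential polynomial* is a finite sum $\sum_jq_j(z)e^{p_j(z)}$ with complex polynomials $p_j,q_j$. Let $\mathcal E$ be the field of quotients of exponential polynomials.

**Theorem 2.** *Let $f$ be real analytic on $I$ and elementary. Then $f$ has an addition law if and only if $f\in\mathcal E$. If $f$ is not even algebraic over $\mathcal E$, then for almost all admissible data, every formulation of $F$ by polynomial inequalities has at least $2^n$ irrational coefficients.*

The last statement covers mixed-integer second-order cone and semidefinite formulations.

Several ingredients are borrowed. Lower bounds from algebraic properties of coefficients are classical in algebraic complexity [11], and the count of multilinear monomials in Section 3 follows Shoup and Smolensky [21]. Related ideas have been used for extended formulations of generic polygons [8] and for exact ReLU networks [14]. Our linearization of formulas combines Glover's inequalities [9] with Valiant's series-parallel construction [23], and it generalizes [17, 22]. The notion of an addition law is modeled on Weierstrass's addition theorems [18]. To our knowledge, the connection of such laws with formulation size is new, as are both theorems.

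Section 2 fixes the definitions. In Section 3 we prove the lower bounds of Theorem 1, and in Section 4 we construct the compact formulations. Section 5 proves Theorem 2, and Section 6 applies the results to common utilities.

## 2. PRELIMINARIES

**2.1. Formulations.** A *formulation* of $F$ is a finite system of linear inequalities with real coefficients in $x\in\{0,1\}^N$, $w$, auxiliary real variables $y$, and auxiliary integer variables $u$, whose solution set projects onto $F$. Right-hand sides count as coefficients, and equal numbers in different positions are counted separately. For $X\subseteq\{0,1\}^N$ we write $F_X=\{(x,w)\in F:x\in X\}$. We identify a binary vector with its support and put $a(S)=\sum_{j\in S}a_j$.

For large $M$, the $2^n$ inequalities

$$w\le f(d+a(S))+M\sum_{j\in S}(1-x_j)+M\sum_{j\notin S}x_j,\qquad S\subseteq N,$$

are a formulation of size at most $(n+2)2^n$.

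**2.2. Addition laws.** From now on $f$ is real analytic on $I$. Let $K=\{1,\dots,k\}$. For $z,t_1,\dots,t_k\in\mathbb R^r$ and $T\subseteq K$, put

$$f_T(z,t)=f(z+t(T)),\qquad \mathcal D_k=\{(z,t):z+t(T)\in I\text{ for all }T\subseteq K\}.$$

The set $\mathcal D_k$ is open and convex, and $\mathcal D_n$ is the set of admissible data. We often use the fact that a nonzero analytic function on a connected open set vanishes only on a closed set of measure zero.

**Definition 1.** The function $f$ has an *addition law of order $k$* if there are real polynomials $A$ and $B$ in $2^k-1$ variables such that $\alpha:=A((f_T)_{T\subsetneq K})$ is not identically zero and

$$\alpha\,f_K=B((f_T)_{T\subsetneq K})\quad\text{on }\mathcal D_k.\tag{2}$$

For example, $-e^{-z}$ satisfies $f_\emptyset f_{\{1,2\}}=f_{\{1\}}f_{\{2\}}$. A polynomial of degree less than $k$ satisfies $\sum_T(-1)^{|T|}f_T=0$.

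**Lemma 1.** *If $f$ has no addition law of order $n$, then no nonzero multilinear real polynomial in the functions $f_S$, $S\subseteq N$, vanishes identically on $\mathcal D_n$.*

*Proof.* Otherwise take such a polynomial with the fewest variables, and write it as $Ay_S-B$ with $A\ne0$, where $A$ and $B$ do not involve $y_S$. By minimality, $A$ does not vanish identically at $(f_T)$. Now replace $z$ by $z+t(N\setminus S)$ and $t_j$ by $-t_j$ for $j\notin S$. This substitution maps $\mathcal D_n$ onto itself and turns $f_T$ into $f_{T\triangle(N\setminus S)}$. In particular it turns $f_S$ into $f_N$, and we obtain (2). $\square$

**Lemma 2.** *Let $\eta_T$, $T\subseteq K$, be analytic near $z_0$. If $\sum_T\eta_T(z+t(T))$ is a polynomial near $(z_0,0)$, then every $\eta_T$ is a polynomial.*

*Proof.* For $T'\ne T$, the linear map $(z,t)\mapsto(z+t(T),z+t(T'))$ is onto. Hence, for each coordinate $i$, some directional derivative acts as $\partial_i$ on functions of $z+t(T)$ and annihilates functions of $z+t(T')$. Applying one such derivative for each $T'\ne T$ shows that all partial derivatives of $\eta_T$ of order $2^k-1$ are polynomials. $\square$

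## 3. LOWER BOUNDS

**3.1. The values of a small formulation.** Every value produced by a formulation is a ratio of determinants in its coefficients. If there are few coefficients, these values satisfy a multilinear relation.

**Proposition 1.** *Let $X\subseteq\{0,1\}^N$, $m=|X|$, and $(m+1)^s<2^m$. Consider a mixed-integer linear system in which, for each $x\in X$, the maximum of $w$ exists and equals $h(x)$.*

(i) *If the system has at most $s$ irrational coefficients, then $(h(x))_{x\in X}$ is a zero of a nonzero multilinear polynomial with rational coefficients.*

(ii) *If the system has size at most $s$ and its integer variables are binary, then this polynomial can be taken from a finite list that depends only on $X$ and $s$.*

*Proof.* Let $\theta$ be the vector of irrational coefficients in case (i), and of all nonzero coefficients in case (ii). Fix $x\in X$, and fix $u$ at its value in a solution with $w=h(x)$. Then $h(x)$ is the optimal value of a linear program in $(w,y)$.

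A minimal optimal face is the solution set of some linearly independent constraints taken at equality. Choose a column basis of this subsystem and set the other variables to zero. By Cramer's rule,

$$h(x)=P_x(\theta)/Q_x(\theta),\qquad Q_x(\theta)\ne0,$$

where $P_x$ and $Q_x$ are polynomials with rational coefficients. If $w$ is nonbasic we take $P_x=0$ and $Q_x=1$. Each component of $\theta$ occurs linearly and in one row only, so $P_x$ and $Q_x$ have degree at most one in each variable.

For $Y\subseteq X$, the polynomial $R_Y=\prod_{x\in Y}P_x\prod_{x\in X\setminus Y}Q_x$ has degree at most $m$ in each variable. Such polynomials form a space of dimension at most $(m+1)^s<2^m$. Therefore $\sum_Y\lambda_YR_Y=0$ for some rational $\lambda\ne0$. Evaluating at $\theta$ and dividing by $\prod_xQ_x(\theta)$ gives

$$\sum_{Y\subseteq X}\lambda_Y\prod_{x\in Y}h(x)=0.$$

In case (ii), delete zero rows and unused auxiliary variables. The polynomials $P_x,Q_x$ are then determined by the positions of the nonzero coefficients, the binary vectors $u$, and the chosen rows and columns. There are finitely many possibilities, and we fix one $\lambda$ for each. $\square$

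This already gives an explicit hard instance with $n$-bit integer weights.

**Corollary 1.** *Let $f(z)=z^p$ with $p\in\mathbb Q\setminus\mathbb Z$, and let $d=1$ and $a_j=2^{j-1}$. Every formulation of $F$ has $\Omega(2^n/n^2)$ irrational coefficients.*

*Proof.* Let $X$ consist of those $x$ for which $d+ax$ is prime, so that $m=\Omega(2^n/n)$. The multilinear monomials in the values $h(x)$ are the $p$-th powers of distinct squarefree integers. These are linearly independent over $\mathbb Q$ [5]. By Proposition 1(i), there are at least $m/\log_2(m+1)$ irrational coefficients. $\square$

**3.2. Functions without an addition law.** The next proposition allows an arbitrary feasible region.

**Proposition 2.** *Suppose that $f$ has no addition law of order $n$. Let $\emptyset\ne X\subseteq\{0,1\}^N$ and $s^*=|X|/\log_2(|X|+1)$.*

(i) *For almost all $(d,a)\in\mathcal D_n$, every formulation of $F_X$ has at least $s^*$ irrational coefficients.*

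(ii) *For each $(d,a)$ in an open dense subset of $\mathcal D_n$, there is an $\varepsilon>0$ with the following property. If the integer variables of a linear system are binary, and its maximum of $w$ is within $\varepsilon$ of $f(d+ax)$ at every $x\in X$, then its size is at least $s^*$.*

*Proof.* Let $s$ be the largest integer less than $s^*$, so that Proposition 1 applies. By Lemma 1, each nonzero multilinear polynomial vanishes at $(f(d+ax))_{x\in X}$ only for data in a closed set of measure zero. There are countably many such polynomials with rational coefficients, which proves (i).

For (ii), exclude only the closed sets that come from the finite list of Proposition 1(ii). For the remaining data, all polynomials on the list are nonzero at the vector of values, and hence on a neighborhood of it. $\square$

Taking $X=\{0,1\}^N$ and using $\log_2(2^n+1)\le n+1$ proves parts (b) and (c) of Theorem 1.

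**3.3. The original space.** Without auxiliary variables, even the exponential utility needs exponentially many inequalities. In particular, the families of [1, 16] cannot be pruned to polynomial size.

**Proposition 3.** *If $f$ is not a polynomial, then for almost all admissible data, every formulation of $F$ in the variables $(x,w)$ alone has at least $2^n/(n+1)$ inequalities.*

*Proof.* At each point $(x,f(d+ax))$, some inequality with a nonzero coefficient on $w$ is tight. If one such inequality is tight at $n+2$ points, then a rational affine dependency $\lambda$ among their $x$-parts gives $\sum_x\lambda_xf(d+ax)=0$. By Lemma 2, each of these countably many equations holds only for data in a set of measure zero. $\square$

## 4. COMPACT FORMULATIONS

Consider first $f(z)=-e^{-z}$. Here $F$ is described by

$$y_0=e^{-d},\qquad y_j=y_{j-1}+(e^{-a_j}-1)\,x_jy_{j-1}\quad(j\in N),\qquad w\le-y_n,$$

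and each product $x_jy_{j-1}$ can be linearized because $x_j$ is binary.

A general addition law raises two difficulties. It multiplies continuous quantities, and its denominator may vanish. We meet the first by applying the law only to logarithmic depth, so that it unfolds into a short formula. We meet the second by computing with Taylor polynomials in place of values.

**4.1. Linearizing a formula.** Fix an integer $\nu\ge0$. Let $\mathcal T$ be the ring of complex polynomials in $\epsilon=(\epsilon_1,\dots,\epsilon_r)$ modulo all monomials of degree greater than $\nu$. An element of $\mathcal T$ is a unit if and only if its constant term is nonzero. For an analytic function $g$, let $\hat g(c)\in\mathcal T$ be the Taylor polynomial of $g(c+\epsilon)$.

A *formula* is an expression built by addition and multiplication from elements of $\mathcal T$ and the variables $x_j$. Its *length* is the number of occurrences of these elements and variables.

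**Proposition 4.** *Let $P$ and $Q$ be formulas of length at most $\ell$ such that*

$$Q(x)\ne0\quad\text{and}\quad P(x)=Q(x)\hat f(d+ax)\qquad\text{for all }x\in\{0,1\}^N.$$

*Then $F$ has a formulation of size $O(\ell)$ whose only integer variables are $x$. The implied constant depends only on $r$ and $\nu$.*

*Proof.* We use variables with values in $\mathcal T$, each represented by a fixed number of real variables. To each formula $\phi$ we attach a linear system, with input $v$ and output $v'$, that forces $v'=\phi(x)v$ for binary $x$.

- For a constant $\phi$, this is a linear equation.
- For $\phi=x_j$, impose $|v'|\le Mx_j$ and $|v'-v|\le M(1-x_j)$ in each real coordinate.
- For a sum, give both subsystems the same input and add their outputs.
- For a product, use the output of one subsystem as the input of the other.

Take the system of $Q$ with a free input $v$, take the system of $P$ with input $1$, and equate their outputs. Add the constraint that $w$ is at most the real part of the constant term of $v$.

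Any solution satisfies $Q(x)(v-\hat f(d+ax))=0$. Since $Q(x)\ne0$, the second factor is not a unit, and so the constant term of $v$ is $f(d+ax)$. Conversely, $v=\hat f(d+ax)$ extends to a solution once $M$ exceeds the finitely many numbers that then occur. $\square$

**4.2. The denominator of an addition law.** Suppose that $f$ satisfies (2). For $c\in I$, consider the slice

$$\mathcal D_k(c)=\{(z,t)\in\mathcal D_k:z+t(K)=c\}.$$

It is convex and is parametrized by an open set of vectors $t$. The denominator $\alpha$ might vanish on an entire slice. We show that it does so only to a bounded order.

**Proposition 5.** *There is an integer $\nu$ such that, for every $c\in I$, some partial derivative of $\alpha$ with respect to $z$ of order at most $\nu$ is not identically zero on $\mathcal D_k(c)$.*

*Proof.* We first show that the derivatives of $f$ lie in a finitely generated algebra.

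*Claim 1.* For each coordinate $i$, some nonzero polynomial in $f,\partial_if,\partial_i^2f,\dots$ vanishes on $I$.

Let $e_i$ be the $i$-th unit vector and put $t_j=2^{j-1}\delta e_i$ in (2). This gives a nonzero polynomial, independent of $z$ and $\delta$, that vanishes at the values $f(z+l\delta e_i)$, $0\le l<2^k$. These values are related by a fixed invertible linear map to the forward differences

$$\Delta^l=\delta^l\left(\partial_i^lf(z)+o(1)\right),\qquad0\le l<2^k.$$

Rewrite the polynomial in terms of the $\Delta^l$, and give $\Delta^l$ weight $l$. Divide by $\delta^\omega$, where $\omega$ is the least weight of a monomial that occurs, and let $\delta\to0$. The part of weight $\omega$ is the required polynomial.

*Claim 2.* There are a nonzero analytic function $\sigma$ on $I$ and a finitely generated algebra $\mathcal R\ni f$, closed under differentiation, whose elements are analytic functions divided by powers of $\sigma$.

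For each $i$, choose a relation as in Claim 1 of least order $l_i$, and then of least degree in $\partial_i^{l_i}f$. Let $\sigma_i$ be its derivative with respect to that variable, evaluated at the derivatives of $f$. By minimality, $\sigma_i$ is not identically zero. Differentiating the relation shows that $\sigma_i\,\partial_i^{l_i+1}f$ is a polynomial in $f,\dots,\partial_i^{l_i}f$.

Put $\sigma=\prod_i\sigma_i$, and let $\mathcal R$ be generated by $1/\sigma$ and the derivatives $\partial^Jf$ with $J\le(l_1,\dots,l_r)$. Apply $\partial^J$, with $J\le(l_1,\dots,l_r)$ and $J_i=0$, to the expression just found for $\partial_i^{l_i+1}f$. The result lies in $\mathcal R$. Thus the first derivatives of all generators $\partial^Jf$ lie in $\mathcal R$, and then so do those of $1/\sigma$. This proves Claim 2.

Now let $\mathcal R'$ be the algebra generated by the functions $g(z+t(T))$ with $g\in\mathcal R$ and $T\subsetneq K$. It is finitely generated, hence Noetherian, and it contains all derivatives of $\alpha$ with respect to $z$. So for some $\nu$, those of order at most $\nu$ generate an ideal that contains all of them.

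Suppose that the derivatives of order at most $\nu$ vanish on $\mathcal D_k(c)$. On this slice $z+t(T)=c-t(K\setminus T)$. For $T\ne K$ this is an open map of $t$, so the functions $\sigma(z+t(T))$ are all nonzero on a dense subset of the slice. All $z$-derivatives of $\alpha$ vanish on that subset, and by continuity on the whole slice. Then $\alpha$ vanishes on an open set, a contradiction. $\square$

**4.3. The recursion.** We now prove part (a) of Theorem 1.

**Proposition 6.** *If $f$ has an addition law, then for all admissible data there are formulas $P,Q$ as in Proposition 4 of length at most $Cn^\kappa$. Here $\nu$, $C$ and $\kappa$ depend only on $f$.*

*Proof.* Take $\nu$ from Proposition 5. Let $Z$ be the set of $c\in I$ for which $\alpha$ vanishes on all of $\mathcal D_k(c)$. It has measure zero by Fubini's theorem. Let $W=\{e:(e,a)\in\mathcal D_n\}$, which is an open set containing $d$. Call $e\in W$ *regular* if $e+a(S)\notin Z$ for all $S\subseteq N$. Almost every point of $W$ is regular.

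By induction on $|U|$, we construct for each $U\subseteq N$ and $e\in W$ formulas $P,Q$ such that, for all $S\subseteq N$,

$$P(S)=Q(S)\,\hat f(e+a(S\cap U)),\qquad Q(S)\ne0,\tag{3}$$

and such that $Q(S)$ is a unit when $e$ is regular.

If $|U|<k$, take $Q=1$ and let $P$ be the multilinear interpolation of the required values. Its length is bounded by a constant.

Otherwise, split $U$ into $k$ blocks $U_1,\dots,U_k$ of nearly equal size, and put $U_T=\bigcup_{i\in T}U_i$. For small vectors $\tau_1,\dots,\tau_k$ and $S\subseteq N$, consider the point

$$z=e-\tau(K),\qquad t_i=\tau_i+a(S\cap U_i)\quad(i\in K).\tag{4}$$

With $e_T=e-\tau(K\setminus T)$, we have $z+t(T)=e_T+a(S\cap U_T)$. For small $\tau$ all $e_T$ lie in $W$. As $\tau$ varies, the point (4) then ranges over a relatively open subset of the slice $\mathcal D_k(e+a(S\cap U))$. Hence almost every small $\tau$ has the following properties.

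1. The offset $e_T$ is regular for every $T\subsetneq K$.
2. For every $S$, some $z$-derivative of $\alpha$ of order at most $\nu$ is nonzero at (4).
3. If $e$ is regular, then for every $S$ the function $\alpha$ itself is nonzero at (4).

Fix such a $\tau$. For $T\subsetneq K$, induction applied to $(U_T,e_T)$ gives formulas $P_T,Q_T$, and the values of $Q_T$ are units. Let $\Gamma$ bound the degrees of $A$ and $B$, and define

$$Q=A\big((P_T/Q_T)_T\big)\prod_TQ_T^\Gamma,\qquad P=B\big((P_T/Q_T)_T\big)\prod_TQ_T^\Gamma.$$

These are fixed polynomials in the $P_T$ and $Q_T$, so they are formulas. Expanding (2) at $(z+\epsilon,t)$ gives the equation in (3). Moreover, $Q(S)$ is a unit times the Taylor polynomial of $\alpha$ in $z$ at the point (4). It is therefore nonzero by property 2, and it is a unit for regular $e$ by property 3.

Each level of the recursion multiplies the length by at most a constant that depends on $A$ and $B$. For $T\ne K$ we have

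$$|U_T|\le|U|-\lfloor|U|/k\rfloor\le\left(1-\frac1{2k}\right)|U|,$$

so there are at most $2k\ln n+1$ levels. Taking $U=N$ and $e=d$ completes the proof. $\square$

Propositions 4 and 6 give part (a), and Theorem 1 is proved.

## 5. UTILITIES IN CLOSED FORM

We call $f$ *elementary* if, at some $z_0\in I$, its germ is the last of a finite sequence of holomorphic germs with the following property. Each germ is either algebraic over the field generated by $\mathbb C(z)$ and the earlier germs, or is an exponential or a logarithm of an earlier germ. By the identity theorem, an addition law on $\mathcal D_k$ is also an addition law for the germs of the $f_T$ at $(z_0,0)$. We may therefore work with germs over $\mathbb C$.

**5.1. Quotients of exponential polynomials.** For these functions a direct construction gives an explicit exponent.

**Proposition 7.** *Suppose that $f=g_1/g_2$, where $g_1,g_2$ are exponential polynomials whose exponents have degree at most $\kappa$, with $\kappa\ge1$. Then for all admissible data, $F$ has a formulation of size $O(n^\kappa)$. In particular, $f$ has an addition law.*

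*Proof.* All derivatives of $g_2$ lie in one finitely generated algebra $\mathbb C[z,e^{p_1},\dots,e^{p_l}]$. Thus for some $\nu$, those of order at most $\nu$ generate an ideal containing all of them. Since $g_2\ne0$, it follows that $\hat g_2(c)\ne0$ for every $c$. Also $\hat g_1=\hat g_2\hat f$ on $I$.

It remains to find short formulas for $\hat g_1(d+ax)$ and $\hat g_2(d+ax)$. A fixed polynomial in $d+\epsilon+ax$ has a formula of length $O(n)$. For an exponent $p$ and binary $x$, write $p(d+\epsilon+ax)=\sum_{|T|\le\kappa}c_T\prod_{j\in T}x_j$ with $c_T\in\mathcal T$. Then

$$e^{p(d+\epsilon+ax)}=\prod_{|T|\le\kappa}\Big(1+(e^{c_T}-1)\prod_{j\in T}x_j\Big),$$

which has length $O(n^\kappa)$. Now apply Proposition 4. The last statement follows from Theorem 1(b) with $n$ large. $\square$

**5.2. Functions transcendental over $\mathcal E$.** We use the following theorem of Ax [3]. If holomorphic germs $\xi_1,\dots,\xi_l$ in several variables are linearly independent over $\mathbb Q$ modulo constants, then

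$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\xi_1,\dots,\xi_l,e^{\xi_1},\dots,e^{\xi_l})\ \ge\ l+\rho,$$

where $\rho$ is the generic rank of their Jacobian matrix.

**Proposition 8.** *If $f$ is elementary and transcendental over $\mathcal E$, then for every $k$ the $2^k$ functions $f_T$ are algebraically independent.*

*Proof.* We first find germs $\xi_1,\dots,\xi_m$, linearly independent over $\mathbb Q$ modulo polynomials, such that $L=\mathcal E(\xi_i,e^{\xi_i}:i\le m)$ has transcendence degree at most $m$ over $\mathcal E$ and $f$ is algebraic over $L$. Start with the empty list and follow the sequence that defines $f$. Each exponential or logarithm involves a pair $\xi,e^\xi$, one member of which is algebraic over the current field $L$. If $\xi$ is a rational combination of the listed germs plus a polynomial, then both members are algebraic over $L$. Otherwise we append $\xi$, which raises the transcendence degree by at most one.

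Let $\mathcal E'$ be the field of quotients of exponential polynomials in $(z,t)$, and put $\xi_{i,T}=\xi_i(z+t(T))$. By Lemma 2, these $2^km$ germs are linearly independent over $\mathbb Q$ modulo polynomials.

*Claim.* The field $\mathcal E'(\xi_{i,T},e^{\xi_{i,T}})$ has transcendence degree at least $2^km$ over $\mathcal E'$.

This degree is unchanged if $\mathcal E'$ is replaced by a suitable subfield $\mathcal E_0=\mathbb C(z,t,e^{q_1},\dots,e^{q_l})$. We may assume that the polynomials $q_j$ include the $r(k+1)$ coordinates and are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem, applied to the $q_j$ and the $\xi_{i,T}$, gives transcendence degree at least $l+2^km+r(k+1)$ over $\mathbb C$. The field $\mathcal E_0$ accounts for at most $l+r(k+1)$ of this, which proves the claim.

Choose a transcendence basis of $L(f)$ over $\mathcal E$ that contains $f$. It has at most $m$ elements. Substituting $z+t(T)$ for $z$ in them, for all $T$, gives at most $2^km$ germs. The field in the claim is algebraic over the field that these germs generate over $\mathcal E'$. They are therefore algebraically independent, and the $f_T$ are among them. $\square$

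**5.3. Functions algebraic over $\mathcal E$.** In the remaining case the $f_T$ are algebraically dependent for large $k$. We show that $f_K$ nevertheless has a branch locus that the other $f_T$ cannot produce.

Let $G=\mathbb C^r\times(\mathbb C^*)^m$. We use two standard facts on ramification [10].

- A finite extension of $\mathbb C(G)$ that is unramified along every prime divisor of $G$ comes from a finite étale cover, by purity of the branch locus. Since $\pi_1(G)=\mathbb Z^m$, it embeds in a field obtained by adjoining roots of the torus coordinates.
- The pull-back of a finite Galois extension under a smooth surjective morphism is ramified along exactly the components of the preimages of its ramification divisors.

**Proposition 9.** *If $f$ is algebraic over $\mathcal E$ and $f\notin\mathcal E$, then $f$ has no addition law.*

*Proof.* Let $\mu$ be the minimal polynomial of $f$ over $\mathcal E$. It has degree at least two. Its coefficients lie in a field $\mathbb C(z,e^{p_1},\dots,e^{p_m})$, where the polynomials $p_i$ have no constant term and are linearly independent over $\mathbb Q$. The generators of this field are algebraically independent, so we identify it with $\mathbb C(G)$.

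Let $D$ be the union of the divisors of $G$ along which the splitting field of $\mu$ is ramified. Roots of the $e^{p_i}$ lie in $\mathcal E$, and $\mu$ does not split over $\mathcal E$. By the first fact, $D$ is nonempty.

Fix $k$. Let $q_1,\dots,q_l$ be a basis of the group generated by the polynomials $p_i(z+t(T))$, and identify $\mathbb C(z,t,e^{q_1},\dots,e^{q_l})$ with the function field of $H=\mathbb C^{r(k+1)}\times(\mathbb C^*)^l$. Substituting $z+t(T)$ for $z$ defines a homomorphism of algebraic groups $\pi_T:H\to G$.

For $T\ne K$, the vectors $z+t(T)$ and $z+t(K)$ vary independently, so the $2m$ polynomials $p_i(z+t(T))$ and $p_i(z+t(K))$ are linearly independent over $\mathbb Q$. Hence $(\pi_T,\pi_K):H\to G\times G$ is a surjective homomorphism. It follows that every $\pi_T$ is smooth and surjective, and that $\pi_T^{-1}(D)\cap\pi_K^{-1}(D)$ has codimension two for $T\ne K$.

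Let $\mu_T$ be the pull-back of $\mu$ under $\pi_T$, so that $f_T$ is one of its roots. Let $L$ be the splitting field of $\prod_{T\ne K}\mu_T$ over $\mathbb C(H)$. By the second fact, along any component of $\pi_K^{-1}(D)$ the field $L$ is unramified, while the splitting field of $\mu_K$ is ramified. Thus $\mu_K$ does not split in $L$.

Moreover, $\mu_K$ is irreducible over $\mathbb C(H)$. Indeed, fixing a generic value of $t$ in a factorization and translating $z$ would give a factorization of $\mu$ over $\mathcal E$. Since $L$ is normal over $\mathbb C(H)$, it contains no root of $\mu_K$. So $f_K\notin L$, although $f_T\in L$ for all $T\ne K$. This rules out (2). $\square$

*Proof of Theorem 2.* The first statement follows from Propositions 7, 8 and 9.

For the second, Proposition 8 shows that for almost all data the $2^n$ numbers $f(d+ax)$ are algebraically independent over $\mathbb Q$. Consider a formulation by polynomial inequalities, with irrational coefficients $\theta$. Once $x$ and $u$ are suitably fixed, $f(d+ax)$ is the maximum of $w$ over a semialgebraic set defined over $\mathbb Q(\theta)$. By the Tarski–Seidenberg theorem it is algebraic over $\mathbb Q(\theta)$. Hence $\theta$ has at least $2^n$ components. $\square$

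## 6. APPLICATIONS

Members of $\mathcal E$ are single-valued meromorphic functions, and functions algebraic over $\mathcal E$ have finitely many branches. Together with Theorems 1 and 2 and Proposition 7, these observations settle the usual utilities. Table 1 lists some of them.

TABLE 1. Worst-case size of an exact linear formulation of $F$.

| Function $f$ | Size |
|---|---|
| $1-e^{-z/\lambda}$, sums of exponentials, $1/(1+e^{-z})$ | $O(n)$ |
| polynomials, $z/(1+z)$, $z_1/z_2$, $-z^{-p}$ for integer $p\ge1$ | $O(n)$ |
| $-e^{-z^k}$ for integer $k\ge1$ | $\Theta(n^k)$ |
| $\pm z^p$ for $p\in\mathbb Q\setminus\mathbb Z$, $-e^{-\sqrt z}$, $z_1/\sqrt{z_2}$ | at least $2^n/(n+1)$ |
| $\ln z$, $\arctan z$, $z^p$ for irrational $p$ | at least $2^n$, even with polynomial inequalities |

Only the lower bound in the third row needs a further argument. For $|T|=k$, the alternating product of the numbers $-f(d+a(S))$ over $S\subseteq T$ equals $\exp(-k!\prod_{j\in T}a_j)$. For almost all data these $\binom nk$ numbers are algebraically independent, and they lie in the field generated by the coefficients of any formulation. Since $-e^{-z^k}$ is concave and increasing for $z>1$, no single exponent $\kappa$ serves all utilities in Theorem 1(a).

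For an investor with constant relative risk aversion $\gamma>0$, exact formulations of polynomial size exist for all data if and only if $\gamma$ is an integer greater than one. For locating $k$ of $n$ facilities with a demand function in one of the last two rows, Proposition 2 applies with $|X|=\binom nk$. For almost all data, every exact linear formulation then has at least $|X|/\log_2(|X|+1)$ coefficients, nearly as many as there are feasible solutions. For the mean-risk epigraph, apply the results to $-\sqrt z$. The proof of Corollary 1 is unaffected by the sign.

For functions that are not elementary, the next test is often decisive.

**Proposition 10.** *If $r=1$ and $f$ has an addition law, then $f$ satisfies an algebraic differential equation and extends to a meromorphic function on $\mathbb C$.*

*Proof.* The first statement is Claim 1 in the proof of Proposition 5. For the second, assume that $0\in I$, that $f$ is holomorphic in the disc of radius $R_0$, and that $k\ge2$, since a law of order one forces $f$ to be constant.

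Substitute $z=-\tau(K)$ and $t_i=\tau_i+v/k$ in (2). Choose $\tau$ with $\sum_i|\tau_i|<R_0/(2k)$ so that $\alpha$ does not become identically zero in $v$. This expresses $f(v)$ rationally through values of $f$ at points of modulus at most $(k-1)|v|/k+R_0/(2k)$. If $f$ is meromorphic in the disc of radius $R\ge R_0$, it therefore extends to the disc of radius $R(2k-1)/(2k-2)$. Now iterate. $\square$

For example, the harmonic utility $\Gamma'(z+1)/\Gamma(z+1)$ satisfies no algebraic differential equation, by Hölder's theorem [12]. It therefore requires formulations of exponential size.

## 7. CONCLUDING REMARKS

For an analytic utility, an exact linear formulation of polynomial size exists for all data precisely when the utility has an addition law. Among elementary functions, the compact formulations known for products and ratios extend to all quotients of exponential polynomials and no further. For every other elementary concave utility, the submodular and lifted formulations of [1, 16] have the least possible worst-case size up to a polynomial factor.

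The results have three limitations. First, the lower bounds concern exact formulations. The tolerance in Theorem 1(c) depends on the instance, and we have no useful estimate of it. Outer approximation by tangents, whose size depends on the accuracy, is not excluded. Second, the compact formulations use large constants, and we make no claim about the strength of their linear programming relaxations. Third, we assume analyticity, whereas [1] assumes only differentiability. For a piecewise analytic utility, the lower bounds apply to each piece.

Two questions remain open. One is to list all analytic functions with an addition law. Weierstrass's theorem [18] suggests that elliptic functions and their relatives will appear. The other is to extend Corollary 1 to the logarithm, that is, to give explicit integer weights that are hard even when general integer variables are allowed. This would follow from Proposition 1 if the logarithms of the primes were known to be algebraically independent.
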